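# Natural Covariate-adjusted Gaussian Graphical Regression with Second-order Dependence on a Sparse Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the natural parametrization of Gaussian graphical regression, each of $p$ responses has mean coefficients $\gamma$ and graph coefficients $\beta$ describing the effects of $q$ covariates. Liu and Yu bound the squared error of both by a multiple of $\sigma^2(H_\gamma+H_\beta)/n$, where $H_\gamma$ and $H_\beta$ measure the complexity of the two sparsity patterns. We show that the graph can be estimated faster. Under their hypotheses, which limit the total sparsity to order $\sqrt n/\log(pq)$, a polynomial-time estimator of $\beta$ attains $\sigma^2H_\beta/n$. We then allow denser models and means of any size. Suppose that the precision matrices have eigenvalues at most $\kappa$, that the covariates satisfy a moment condition with constant $\nu$, and that $n\gtrsim\nu^2(H_\gamma+H_\beta)$. An exhaustive-search estimator then recovers the subject-specific neighborhoods with mean squared error of order $\kappa\sigma^2(H_\beta/n+\nu^2H_\gamma^2/n^2)$. We prove a matching minimax lower bound when the graph sparsity is between $2$ and $\sqrt{p-1}$, the mean sparsity is at most $q^{1/3}$, and $q$, $\nu$ and $\kappa\sigma^2$ are at least fixed numerical constants.

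## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independences among a set of responses, and can be estimated by regressing each response on the others (Meinshausen and Bühlmann, 2006). In genetic studies, both the means of the responses and their network may change with covariates such as genotypes. Zhang and Li (2023) model the mean and the precision matrix as linear in the covariates and estimate them in two stages. Liu and Yu (2024) instead take the rescaled natural parameters to be linear, so that each nodewise problem is a single linear regression.

Consider a node with $s_\gamma$ nonzero mean coefficients and $s_\beta$ nonzero graph coefficients, the latter involving $s_g$ covariates. Put

$$H_\gamma=s_\gamma\log(eq/s_\gamma),\qquad H_\beta=s_\beta\log(ep)+s_g\log(eq/s_g),\qquad H=H_\gamma+H_\beta .$$

Theorem 1 of Liu and Yu (2024) states that a sparse-group lasso satisfies

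$$\|\hat\gamma-\gamma\|_2^2+\|\hat\beta-\beta\|_2^2\lesssim\sigma^2(H_\gamma+H_\beta)/n. \tag{1}$$

It assumes bounded covariates, sub-Gaussian responses, a well-conditioned design and $(s_\gamma+s_\beta)\log(pq)=O(\sqrt n)$. The revised version of their paper has the same rate. When the mean is known, the oracle rate for the graph is $\sigma^2H_\beta/n$ (Zhang and Li, 2023). The bound (1) gives this rate only if $H_\gamma\lesssim H_\beta$.

Related work on graphical regression includes multi-task estimation (Zhang and Li, 2025) and debiased inference (Meng et al., 2025). Optimal rates for a whole coefficient vector with sparse-group structure are known in linear regression (Cai et al., 2022; Li et al., 2023). These results do not determine how much an unknown mean costs when only $\beta$ is of interest.

For scalar targets, a sparse nuisance parameter is known to contribute only at second order. This underlies the debiased lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and inference on a precision matrix entry (Ren et al., 2015; Chen et al., 2016). Cai and Guo (2017) and Xie and Huang (2026) give upper and lower bounds for one linear functional under well-conditioned Gaussian designs. Second-order bounds for larger targets appear in orthogonal learning (Nie and Wager, 2021; Foster and Syrgkanis, 2023). Applied here, those methods would need estimates of the conditional means of the other responses. In the natural parametrization these means are nonlinear and depend on the entire network.

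We prove three results.

1. Under the hypotheses of (1), a polynomial-time estimator of $\beta$ attains the oracle rate, so the term $H_\gamma$ disappears (Theorem 1).
2. Suppose the precision matrices are bounded above by $\kappa I$ and $n\gtrsim\nu^2H$, where $\nu$ measures how strongly sparse combinations of covariates can concentrate on a few subjects. Then an exhaustive-search estimator attains $\kappa\sigma^2(H_\beta/n+\nu^2H_\gamma^2/n^2)$ in subject-averaged squared error (Theorem 2 and Corollary 1). Nothing is assumed about the size of the means, the sparsity of other nodes or the conditioning of the design.
3. This rate is minimax in the range $2\le s_\beta\le\sqrt{p-1}$, $s_\gamma\le q^{1/3}$, $q\ge2$, $\nu^2\ge8$, $\kappa\sigma^2\ge2$ (Theorem 3).

The factor $\nu^2$ arises because the graph varies with the covariates. It multiplies the cost of the mean but not the oracle term.

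Section 2 recalls the model and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplemental Materials.

## 2 Nodewise Regression under the Natural Parametrization

Let $p\ge2$ and $q\ge1$. Given covariates $u\in\mathbb R^q$, the response $X\in\mathbb R^p$ has law $N(\mu(u),\Omega(u)^{-1})$. The model of Liu and Yu (2024) takes $D=\operatorname{diag}\Omega(u)$ to be constant and sets

$$D^{-1}\Omega(u)\mu(u)=\Gamma u,\qquad -D^{-1}\Omega(u)=B_0+\sum_{h=1}^q u_hB_h. \tag{2}$$

Fix a node $j$. Let $\gamma$ be row $j$ of $\Gamma$, and let $\beta=(\beta_0,\dots,\beta_q)$, where the block $\beta_h\in\mathbb R^{p-1}$ is row $j$ of $B_h$ without its diagonal entry. For any $b$ with this block structure, write

$$b(u)=b_0+\sum_{h=1}^qu_hb_h\in\mathbb R^{p-1}.$$

Thus $\beta(u)$ contains the neighborhood coefficients of a subject with covariates $u$.

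We observe independent pairs $(u^{(i)},x^{(i)})$, $i\in[n]$. Define the matrices $U$ and $W$ by $(Uv)_i=v^\top u^{(i)}$ and $(Wb)_i=b(u^{(i)})^\top x^{(i)}_{-j}$. The matrix $Z=[U,W]$ has $d=p(q+1)-1$ columns. With $y_i=x_j^{(i)}$ and $\theta=(\gamma,\beta)$, the Gaussian conditioning formula gives

$$y=Z\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n)\ \text{independent of }Z,\qquad \sigma^2=1/\Omega_{jj}. \tag{3}$$

Fix integers $1\le s_\gamma\le q$ and $1\le s_g\le\min(s_\beta,q)$, and put $s=s_\gamma+s_\beta$. Let $\mathcal B$ consist of the vectors $b$ with at most $s_\beta$ nonzero entries and at most $s_g$ nonzero blocks among $b_1,\dots,b_q$. Throughout, we assume

$$\theta\in\mathcal T=\{(v,b):\|v\|_0\le s_\gamma,\ b\in\mathcal B\}.$$

On $\mathbb R^n$ we use $\langle x,x'\rangle_n=x^\top x'/n$ and the corresponding norm $\|\cdot\|_n$. The sample and population versions of the subject-averaged loss are

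$$\|b\|_U^2=\frac1n\sum_{i=1}^n\|b(u^{(i)})\|_2^2,\qquad \|b\|_{L_2}^2=\mathbb E\|b(u)\|_2^2 .$$

If $\mathbb Eu=0$ and $\operatorname{Cov}(u)\succeq\phi_0I$, then $\|b\|_{L_2}^2\ge\min(1,\phi_0)\|b\|_2^2$.

## 3 Estimation

Our estimators correct a preliminary fit using weighted averages of residuals, with weights that depend only on $Z$. Choosing such weights by optimization is an established technique for scalar targets (Donoho, 1994; Javanmard and Montanari, 2014; Athey et al., 2018; Armstrong et al., 2020).

### 3.1 A Polynomial-time Estimator

Suppose first that $d>n^{3/4}$, and put $m=\lceil\log d/\log(ep)\rceil$. For each block, and each set of $m'=\min(m,p-1)$ coordinates in that block, take a $1/2$-net of the unit sphere on those coordinates. For instance, normalize the nonzero points of the lattice $(4\sqrt{m'})^{-1}\mathbb Z^{m'}$ in the ball of radius $2$. A volume comparison shows that there are at most $C^m$ of these points. The union $\mathcal A$ of the nets therefore satisfies

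$$|\mathcal A|\le(q+1)(Cp)^m\le d^{C'}$$

for universal constants $C,C'$.

Let $\lambda_k=C_k\sigma\sqrt{\log d/n}$ for $k=0,1$. Compute the lasso

$$\tilde\theta=(\tilde\gamma,\tilde\beta)\in\arg\min_{\theta'}\ \tfrac12\|y-Z\theta'\|_n^2+\lambda_0\|\theta'\|_1 .$$

For each $a\in\mathcal A$, set $\bar a=(0,a)\in\mathbb R^d$ and compute

$$w_a\in\arg\min_{w\in\mathbb R^n}\ \|w\|_n+\frac{\sqrt n}{\log d}\Big\|\frac{Z^\top w}n-\bar a\Big\|_\infty,\qquad t_a=a^\top\tilde\beta+\langle w_a,y-Z\tilde\theta\rangle_n. \tag{4}$$

We combine these estimates in the manner of the Dantzig selector (Candès and Tao, 2007). With $g(b)=\sum_{h=0}^q(\|b_h\|_2+m^{-1/2}\|b_h\|_1)$, define

$$\hat\beta^{(1)}\in\arg\min\Big\{g(b):\ \max_{a\in\mathcal A}|t_a-a^\top b|\le\lambda_1\Big\}. \tag{5}$$

All of these are convex programs of polynomial size, and none uses the sparsity levels.

If $d\le n^{3/4}$, compute ordinary least squares in (3) and let $\hat\beta^{(1)}$ be a Euclidean projection of its graph component onto $\mathcal B$. The projection is found in polynomial time by sorting within blocks and then using dynamic programming over the numbers of blocks and entries retained. We set $\hat\beta^{(1)}=0$ if the relevant program is infeasible or least squares is not unique.

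### 3.2 An Estimator for Unrestricted Means

Large means can make $Z$ arbitrarily ill-conditioned. Our second estimator therefore measures the nuisance error only through fitted values.

Let $\nu_n$ be the smallest $t\ge1$ such that

$$\frac1n\sum_{i=1}^n\min(f_i^2,t^2)\ge\frac12\quad\text{for all } f=c_0\mathbf 1+Uc\ \text{ with }\ \|c\|_0\le2s_g,\ \|f\|_n=1. \tag{6}$$

This number is determined by the covariates and is at most $\sqrt n$. Put $\rho=14\nu_n\sqrt{H/n}$.

Let $\mathcal S=\{\operatorname{supp}b\cup\operatorname{supp}b':b,b'\in\mathcal B\}$. For $S\in\mathcal S$, choose a $1/4$-net $\mathcal N_S$, in the seminorm $\|\cdot\|_U$, of $\{b:\operatorname{supp}b\subset S,\ \|b\|_U=1\}$. We take it to depend only on $U$ and to have at most $9^{|S|}$ points. For $a\in\mathcal N_S$, define

$$\mathcal C_{S,a}=\{(v,b):\|v\|_0\le2s_\gamma,\ \operatorname{supp}b\subset S,\ \|b\|_U=1,\ \|b-a\|_U\le1/4\}.$$

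Choose $w_{S,a}$ to maximize

$$F_{S,a}(w)=\inf_{\theta'\in\mathcal C_{S,a}}\big\{\langle w,Z\theta'\rangle_n+\rho\|Z\theta'\|_n\big\}\quad\text{over }\|w\|_n\le1. \tag{7}$$

These weights are designed to detect a graph error in a direction near $a$, whichever sparse mean error accompanies it.

Let $\check\theta$ minimize $\|y-Z\theta'\|_n$ over $\mathcal T$. The estimator $\hat\beta^{(2)}$ is the graph component of

$$\hat\theta\in\arg\min_{\theta'\in\mathcal T}\Big\{\max_{S,a}|\langle w_{S,a},y-Z\theta'\rangle_n|+\rho\|Z(\theta'-\check\theta)\|_n\Big\}. \tag{8}$$

The maximum in (7) is attained by upper semicontinuity. Both minima over $\mathcal T$ are attained because the objectives are continuous and coercive in $Z\theta'$, which ranges over a finite union of subspaces. The procedure uses the three sparsity bounds, but neither $\sigma$ nor any eigenvalue bound.

## 4 Theoretical Properties

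We write $a\lesssim b$ when $a\le Cb$ for a constant $C$. For comparison, Assumptions 1–3 of Liu and Yu (2024) are as follows.

- **(L1)** The covariates are i.i.d. and centered, $|u_h|\le M$, and $\phi_0I\preceq\operatorname{Cov}(u)\preceq\phi_1I$.
- **(L2)** The matrix $\Sigma_Z=\mathbb E(Z^\top Z/n)$ satisfies $m_0I\preceq\Sigma_Z\preceq M_0I$.
- **(L3)** The sub-Gaussian norms $\|X_k\|_{\psi_2}$ are bounded.

Our first result needs only part of these conditions.

**Assumption 1.** *The observations are i.i.d., $|u_h|\le M$ and $\|X_k\|_{\psi_2}\le K$ for all $h,k$, and $\Sigma_Z\succeq m_0I$ with $m_0>0$.*

**Theorem 1.** *Suppose Assumption 1 holds and $s\log d\le A\sqrt n$. There are constants $C_0,C_1,C,n_0$, depending only on $(M,K,m_0,A)$, such that for $n\ge n_0$,*

$$\|\hat\beta^{(1)}-\beta\|_2^2\le C\frac{\sigma^2}{n}\big\{s_\beta\log(ep)+s_g\log(eq/s_g)\big\}$$

*with probability at least $1-e^{-H_\beta}-Cn^{-3/4}$.*

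The condition on $s$ follows from the bound on candidate model sizes in Theorem 1 of Liu and Yu (2024). Hence our theorem applies whenever theirs does, although the failure probability that they state is smaller. For example, take bounded $s_\beta$, $s_\gamma\asymp n^{2/5}$ and $p=q=n$. The bound on the graph error improves from $n^{-3/5}\log n$ to $n^{-1}\log n$.

We now drop Assumption 1 and the square-root restriction on $s$. In their place we use one half of the eigenvalue condition of Zhang and Li (2023).

**Assumption 2.** *$\Omega(u)\preceq\kappa I$ at every covariate value that occurs.*

For diagonally dominant precision matrices, one can take $\kappa=2\max_k\Omega_{kk}$. The smallest eigenvalue of $\Omega(u)$ may be arbitrarily close to zero.

**Theorem 2.** *Let $u^{(1)},\dots,u^{(n)}$ be any fixed covariate vectors. Suppose Assumption 2 holds and $n\ge1400^2\nu_n^2H$. With probability at least $1-5e^{-H_\beta}$,*

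$$\|\hat\beta^{(2)}-\beta\|_U^2\le C\kappa\sigma^2\Big(\frac{H_\beta}n+\nu_n^2\frac{H_\gamma^2}{n^2}\Big),$$

*where $C$ is universal.*

The second term has no factor $s_\beta$, which would appear if one summed the squared bias bounds of coordinatewise debiased estimators. For random covariates, a moment condition controls $\nu_n$.

**Assumption 3.** *The covariates are i.i.d. with finite variances. Every $f=c_0+c^\top u$ with $\|c\|_0\le2s_g$ and $\mathbb Ef^2=1$ satisfies $\mathbb Ef^{2k}\le\frac{k!}2\nu^{2k-2}$ for all integers $k\ge2$.*

Gaussian covariates with any covariance satisfy this with $\nu=2$. Independent covariates satisfying (L1) have $\nu\lesssim1+M^2/\phi_0$ by Hoeffding's inequality. Under (L1) alone, Cauchy–Schwarz gives $f^2\le1+2M^2s_g/\phi_0$, so this value of $\nu^2$ is valid. If one covariate is the indicator of a subpopulation of frequency $\pi$, then necessarily $\nu^2\ge1/\pi$.

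**Corollary 1.** *There is a universal constant $C$ such that, under Assumptions 2 and 3 and for $n\ge C\nu^2H$,*

$$\|\hat\beta^{(2)}-\beta\|_{L_2}^2\le CR_n,\qquad R_n=\kappa\sigma^2\Big(\frac{H_\beta}n+\nu^2\frac{H_\gamma^2}{n^2}\Big),$$

*with probability at least $1-6e^{-H_\beta}$.*

For independent covariates satisfying (L1) and bounded $\kappa$, the corollary gives

$$\|\hat\beta^{(2)}-\beta\|_2^2\lesssim\sigma^2\{H_\beta/n+(H_\gamma/n)^2\}\qquad\text{as soon as } n\gtrsim H.$$

For dependent covariates satisfying (L1), the scaling assumed by Liu and Yu is $s\log(pq)=O(\sqrt n)$ and $s^2\log(pq)=o(n)$. It implies $\nu^2H=o(n)$ and $\nu^2H_\gamma^2/n^2\lesssim s_g/n$. So the oracle rate still holds under that scaling when (L2) and (L3) are replaced by Assumption 2 with bounded $\kappa$.

Finally, let $\mathcal M$ be the class of laws satisfying (2), $\theta\in\mathcal T$, $\Omega_{jj}=\sigma^{-2}$, and Assumptions 2 and 3.

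**Theorem 3.** *Suppose $2\le s_\beta\le\sqrt{p-1}$, $s_\gamma\le q^{1/3}$, $q\ge2$, $\nu^2\ge8$, $\kappa\sigma^2\ge2$ and $n\ge\nu^2H$.*

*(a) There is a universal $c>0$ such that*

$$\inf_{\hat\beta}\ \sup_{\mathcal M}\ \mathbb P\big(\|\hat\beta-\beta\|_{L_2}^2\ge cR_n\big)\ge1/4 .$$

*(b) Let $\sigma=1$, $\kappa=2$ and $\nu^2=8$, and suppose also that $n\ge s_\gamma\log^2q$. Then the same bound holds for the loss $\|\hat\beta-\beta\|_2^2$, over the laws in $\mathcal M$ that satisfy (L1)–(L3) with universal constants.*

Where both Corollary 1 and Theorem 3 apply, $R_n$ is the minimax rate over $\mathcal M$ up to universal constants. In that range the oracle rate is attainable if and only if $\nu H_\gamma\lesssim\sqrt{nH_\beta}$. Part (b) shows that the second-order term is unavoidable even under (L1)–(L3).

## 5 Discussion

Under our conditions, the first-order cost of the mean in (1) need not be paid when estimating the graph. We do not improve the rate for $\gamma$ itself, for which the estimator of Liu and Yu can be retained.

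Three questions remain. The estimator in Theorem 2 searches over supports, and we do not know whether its full guarantee is attainable in polynomial time. It also requires upper bounds on the sparsities. Finally, our examples with large $\nu$ use covariates that vary only in a small subpopulation. They do not show that the factor $\nu^2\asymp s_g$, which our bound allows under (L1), is necessary when $\phi_0$ is fixed.

# Supplemental Materials

## S1 Proofs

We begin with four standard lemmas.

**Lemma 1** (Bernstein; Boucheron et al., 2013, Theorem 2.10). *Let $V_1,\dots,V_n$ be i.i.d., with $\mathbb EV_1^2\le v$ and $\mathbb E(V_1)_+^k\le\frac{k!}2vc^{k-2}$ for all integers $k\ge3$. For $x>0$, their average exceeds $\mathbb EV_1+\sqrt{2vx/n}+cx/n$ with probability at most $e^{-x}$.*

**Lemma 2** (Matrix Chernoff; Tropp, 2012, Theorem 1.1). *Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$. Then $\mathbb P\{\lambda_{\min}(\sum_iY_i)\le\mu/2\}\le de^{-\mu/(8R)}$.*

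**Lemma 3.** *Suppose $\mathbb Ee^{t^\top\zeta}\le e^{\|t\|_2^2/2}$ for all $t$, and let $P$ be a fixed orthogonal projection of rank at most $k$. Then $\mathbb P(\|P\zeta\|_2>4\sqrt{k+x})\le e^{-x}$ for $x>0$.*

*Proof.* Take a $1/2$-net of the unit sphere of the range of $P$, with at most $5^k$ points. Then $\|P\zeta\|_2\le2\max_aa^\top\zeta$ over the net. The probability in question is thus at most $5^ke^{-2(k+x)}\le e^{-x}$. □

**Lemma 4.** *We have $|\mathcal S|\le e^{4H_\beta}$, and there are at most $e^{9H_\beta}$ pairs $(S,a)$ in Section 3.2. There is a family of at most $e^{2H_\gamma}$ sets $T\subset[q]$, each of size at most $2s_\gamma$, such that every $2s_\gamma$-sparse vector is supported in one of them.*

*Proof.* To specify a support in $\mathcal B$, first choose $s_g$ blocks, in at most $(eq/s_g)^{s_g}$ ways. Then choose at most $s_\beta$ of the $(p-1)(s_g+1)\le2ps_\beta$ available coordinates, in at most $(2ep)^{s_\beta}$ ways. This gives at most $e^{2H_\beta}$ supports, so $|\mathcal S|\le e^{4H_\beta}$. Also $9^{2s_\beta}\le e^{5H_\beta}$. For the last claim, take all unions of two sets of size $s_\gamma$. □

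### S1.1 Proof of Theorem 1

Constants in this proof may depend on $(M,K,m_0,A)$. Let $z$ denote a generic row of $Z$. By Assumption 1, there is a constant $K_1$ with $\mathbb E\exp(z_\ell^2/K_1^2)\le2$ for all $\ell$. Steps 1–3 treat $d>n^{3/4}$, and Step 4 treats the other case.

**Step 1: the lasso.** We follow Bickel et al. (2009). Since $\log d\le A\sqrt n\le n$ for large $n$, Lemma 1 shows that, with probability $1-C/d$, every entry of $Z^\top Z/n-\Sigma_Z$ is at most $C\sqrt{\log d/n}$ in absolute value. The columns of $Z$ then have bounded $\|\cdot\|_n$ norm. For large $C_0$, a Gaussian union bound gives $\|Z^\top\varepsilon/n\|_\infty\le\lambda_0/2$ outside a further event of probability $C/d$.

Put $\Delta=\tilde\theta-\theta$ and $I=\operatorname{supp}\theta$. Optimality of $\tilde\theta$ gives

$$\|Z\Delta\|_n^2\le3\lambda_0\|\Delta_I\|_1-\lambda_0\|\Delta_{I^c}\|_1.$$

Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, and

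$$\|Z\Delta\|_n^2\ge\big(m_0-Cs\sqrt{\log d/n}\big)\|\Delta\|_2^2\ge m_0\|\Delta\|_2^2/2 .$$

The last inequality holds for $n\ge n_0$ because $s\sqrt{\log d/n}\le A/\sqrt{\log d}$ and $d>n^{3/4}$. Combining the two displays gives

$$\|\tilde\theta-\theta\|_1\le C\sigma s\sqrt{\log d/n}. \tag{S1}$$

**Step 2: the weights.** We show that all the optimal values in (4) are bounded by a constant, with probability $1-C/d$.

For $a\in\mathcal A$, let $\psi=\bar a^\top\Sigma_Z^{-1}z$. Then $\mathbb E\psi z=\bar a$ and $\mathbb E\psi^2\le1/m_0$. Set

$$\tau=\sqrt{n/\log d},\quad L=K_1\sqrt{8\log d},\quad \psi'=\psi\mathbf 1\{|\psi|\le\tau\},\quad z'_\ell=z_\ell\mathbf 1\{|z_\ell|\le L\}.$$

We have $\mathbb P(|z_\ell|>L)\le2d^{-8}$ and $n<d^{4/3}$. So, with probability $1-C/d$, no entry of $Z$ exceeds $L$ in absolute value. By Hölder's inequality,

$$|\mathbb E\psi'z'_\ell-\bar a_\ell|\le\frac{L\,\mathbb E\psi^2}{\tau}+(\mathbb E\psi^2)^{1/2}(\mathbb Ez_\ell^4)^{1/4}(2d^{-8})^{1/4}\le C\frac{\log d}{\sqrt n}.$$

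The variable $\psi'z'_\ell$ is bounded by $L\tau$ and has second moment at most $L^2/m_0$. The variable $\psi'^2$ is bounded by $\tau^2$ and has second moment at most $\tau^2/m_0$.

Let $w$ be the vector of sample values of $\psi'$. Apply Lemma 1 with $x$ a large multiple of $\log d$, and take a union bound over the polynomially many pairs $(a,\ell)$. With probability $1-C/d$, for every $a$,

$$\|w\|_n\le C,\qquad \|Z^\top w/n-\bar a\|_\infty\le C\log d/\sqrt n. \tag{S2}$$

By optimality in (4), the vectors $w_a$ satisfy (S2) with a larger constant.

**Step 3: combining the directions.** We have the identity

$$t_a-a^\top\beta=\langle w_a,\varepsilon\rangle_n+(Z^\top w_a/n-\bar a)^\top(\theta-\tilde\theta).$$

Given $Z$, the first term is centered Gaussian with variance at most $C\sigma^2/n$. By (S1) and (S2), the second term has absolute value at most

$$C\sigma\frac{s\log d}{\sqrt n}\sqrt{\frac{\log d}n}\le CA\sigma\sqrt{\frac{\log d}n}.$$

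For large $C_1$, it follows that $\beta$ is feasible in (5) with probability $1-C/d$.

On this event put $\Delta=\hat\beta^{(1)}-\beta$. Let $\|x\|_{(m)}$ be the Euclidean norm of the $m$ entries of $x$ that are largest in absolute value, or of all entries if there are fewer than $m$. Since $|a^\top\Delta|\le2\lambda_1$ on $\mathcal A$, the net property gives $\|\Delta_h\|_{(m)}\le4\lambda_1$ for every $h$.

Each entry of $x$ outside the largest $m$ is at most $m^{-1/2}\|x\|_{(m)}$ in absolute value. Therefore

$$\|x\|_2^2\le\|x\|_{(m)}\big(\|x\|_2+m^{-1/2}\|x\|_1\big).$$

Summing over blocks gives $\|\Delta\|_2^2\le4\lambda_1g(\Delta)$. The triangle inequality and $g(\beta+\Delta)\le g(\beta)$ give

$$g(\Delta)\le2\sum_{h:\beta_h\ne0}\|\Delta_h\|_2+2m^{-1/2}\|\Delta_{\operatorname{supp}\beta}\|_1\le2\big(\sqrt{s_g+1}+\sqrt{s_\beta/m}\big)\|\Delta\|_2 .$$

By the choice of $m$,

$$\|\Delta\|_2^2\le C\sigma^2\{s_g\log d+s_\beta\log(ep)\}/n.$$

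Finally, $s_g\le A\sqrt n\le Ad^{2/3}$ and $d\le2pq$. Hence

$$\log d\le3\log(Ad/s_g)\le C\{\log(ep)+\log(eq/s_g)\}.$$

Since $s_g\le s_\beta$, this gives $s_g\log d\le CH_\beta$, as required.

**Step 4: the case $d\le n^{3/4}$.** Put $L=K_1\sqrt{8\log n}$. By Cauchy–Schwarz, for large $n$,

$$\big\|\mathbb Ezz^\top\mathbf 1\{\|z\|_\infty>L\}\big\|_{\rm op}\le Cd(2dn^{-8})^{1/2}\le m_0/2 .$$

Apply Lemma 2 to the sample copies of $zz^\top\mathbf 1\{\|z\|_\infty\le L\}$, with $R=dL^2$. It gives $Z^\top Z/n\succeq m_0I/4$, except with probability $d\exp(-cn^{1/4}/\log n)\le1/n$.

Given such a $Z$, the least squares error $\zeta$ in the graph component is centered Gaussian with covariance at most $4\sigma^2I/(m_0n)$. The projection property yields $\|\hat\beta^{(1)}-\beta\|_2^2\le2\zeta^\top(\hat\beta^{(1)}-\beta)$. Thus

$$\|\hat\beta^{(1)}-\beta\|_2\le2\max_{S\in\mathcal S}\|\zeta_S\|_2 .$$

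Lemmas 3 and 4 with $x=5H_\beta$ bound this by $C\sigma\sqrt{H_\beta/n}$, except with probability $e^{-H_\beta}$. □

### S1.2 Proof of Theorem 2

The sample size condition says that $\rho\le1/100$. The proof has three steps.

**Step 1: good weights exist.** We show that, with probability at least $1-2e^{-H}$,

$$F_{S,a}(w_{S,a})\ge\frac1{20\sqrt\kappa}\quad\text{for all }(S,a). \tag{S3}$$

By Assumption 2, $\operatorname{Cov}(x^{(i)}_{-j})\succeq\kappa^{-1}I$. The probability of (S3) depends only on the law of $Z$, so we may write

$$x^{(i)}_{-j}=Y_i+\kappa^{-1/2}G_i,$$

where $G_i\sim N(0,I_{p-1})$ and all the vectors $Y_i,G_i$ are independent. We build a candidate for (7) from the $G_i$. The candidate need not be observable, since it serves only to bound the maximum from below.

Fix $(S,a)$. Let $\hat a_i$ be the unit vector in the direction of $a(u^{(i)})$, chosen arbitrarily if that vector is zero. Define

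$$\xi_i=\hat a_i^\top G_i,\quad \chi_i=\mathbf 1\{|\xi_i|\le1\},\quad \omega_i=\min\{\|a(u^{(i)})\|_2,\nu_n\},\quad w_i=\omega_i\chi_i\operatorname{sign}(\xi_i).$$

Then $\|w\|_n\le\|\omega\|_n\le1$. For $\theta'=(v,b)$, put $\ell_i(b)=\hat a_i^\top b(u^{(i)})$, so that $\|\ell(b)\|_n\le\|b\|_U$. With $\odot$ denoting the entrywise product,

$$Z\theta'=f(\theta')+\kappa^{-1/2}\xi\odot\ell(b), \tag{S4}$$

where

$$f_i(\theta')=v^\top u^{(i)}+b(u^{(i)})^\top\{Y_i+\kappa^{-1/2}(G_i-\xi_i\hat a_i)\}.$$

The random linear map $f$ is independent of $\xi$. We bound the inner product of $w$ with each term in (S4).

*The first term.* Condition on $f$ and on $|\xi_1|,\dots,|\xi_n|$. The signs of the $\xi_i$ remain independent and uniform. For each $T$ in Lemma 4, the vectors $\omega\odot\chi\odot f(v,b)$ with $\operatorname{supp}v\subset T$ and $\operatorname{supp}b\subset S$ form a fixed subspace of dimension at most $2H$.

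Apply Lemma 3 to the sign vector with $x=10H$, and note that $4\sqrt{12}<14$. Except with probability $e^{2H_\gamma-10H}$, every $\theta'\in\mathcal C_{S,a}$ satisfies

$$|\langle w,f(\theta')\rangle_n|\le14\sqrt{H/n}\,\|\omega\odot\chi\odot f(\theta')\|_n\le\rho\big(\|Z\theta'\|_n+\kappa^{-1/2}\big). \tag{S5}$$

The last inequality uses $\omega_i\le\nu_n$, the decomposition (S4), and $\chi_i|\xi_i|\le1$.

*The second term.* Normalizing each coordinate of $a(\cdot)$, write $\|a(u^{(i)})\|_2^2=\sum_k\alpha_kf_{k,i}^2$. Here $\alpha_k\ge0$, $\sum_k\alpha_k=1$, and each $f_k$ is a vector of the kind appearing in (6). Concavity of $t\mapsto\min(t,\nu_n^2)$ gives

$$\frac1n\sum_i\omega_i\|a(u^{(i)})\|_2\ge\frac1n\sum_i\min\{\|a(u^{(i)})\|_2^2,\nu_n^2\}\ge\frac12 .$$

So for $(v,b)\in\mathcal C_{S,a}$,

$$\langle\omega,\ell(b)\rangle_n\ge\tfrac12-\|\omega\|_n\|b-a\|_U\ge\tfrac14 .$$

The variables $\zeta_i=\chi_i|\xi_i|$ are i.i.d. in $[0,1]$. Their mean is $2\{\varphi(0)-\varphi(1)\}>0.31$, where $\varphi$ is the standard normal density. By Hoeffding's lemma, Lemma 3 applies to $\zeta-\mathbb E\zeta$ and the subspace $\{\omega\odot\ell(b):\operatorname{supp}b\subset S\}$. Except with probability $e^{-10H}$, every $(v,b)\in\mathcal C_{S,a}$ therefore satisfies

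$$\langle w,\xi\odot\ell(b)\rangle_n=\langle\zeta,\omega\odot\ell(b)\rangle_n\ge0.31/4-\rho. \tag{S6}$$

Combining (S4)–(S6) gives

$$F_{S,a}(w)\ge\kappa^{-1/2}(0.31/4-2\rho)\ge\frac1{20\sqrt\kappa}.$$

A union bound over the at most $e^{9H_\beta}$ pairs proves (S3).

**Step 2: the noise.** Condition on $Z$. Each $\langle w_{S,a},\varepsilon\rangle_n$ is centered Gaussian with variance at most $\sigma^2/n$. By Lemma 4, except with probability $2e^{-H_\beta}$,

$$\max_{S,a}|\langle w_{S,a},\varepsilon\rangle_n|\le5\sigma\sqrt{H_\beta/n}. \tag{S7}$$

This maximum ranges over graph directions only, which is why $H_\gamma$ does not appear.

For $\check\theta$ we use the usual least squares argument (Raskutti et al., 2011). Its definition gives $\|Z(\check\theta-\theta)\|_n^2\le2\langle\varepsilon,Z(\check\theta-\theta)\rangle_n$. The vector $Z(\check\theta-\theta)$ lies in one of at most $e^{4H}$ subspaces determined by $Z$, each of dimension at most $2H$. By Lemma 3 with $x=10H$, except with probability $e^{-H}$,

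$$\|Z(\check\theta-\theta)\|_n\le28\sigma\sqrt{H/n}. \tag{S8}$$

**Step 3: conclusion.** Suppose (S3), (S7) and (S8) hold, which has probability at least $1-5e^{-H_\beta}$. The objective in (8) at $\theta$, and hence also at $\hat\theta$, is at most

$$V=5\sigma\sqrt{H_\beta/n}+392\,\sigma\nu_nH/n .$$

Let $\delta=\|\hat\beta^{(2)}-\beta\|_U$, and assume $\delta>0$. Then $(\hat\theta-\theta)/\delta$ belongs to some $\mathcal C_{S,a}$. By (S3) and the triangle inequality,

$$\frac{\delta}{20\sqrt\kappa}\le\langle w_{S,a},Z(\hat\theta-\theta)\rangle_n+\rho\|Z(\hat\theta-\theta)\|_n\le2V .$$

Since $\nu_n^2H\le n$, we have $\nu_nH_\beta/n\le\sqrt{H_\beta/n}$. Squaring completes the proof. □

### S1.3 Proof of Corollary 1

The functions $c_0+c^\top u$ with $\|c\|_0\le2s_g$ lie in at most $e^{2H_\beta}$ linear spaces of such functions, each of dimension at most $3H_\beta$. Almost surely, every function in these spaces with $\mathbb Ef^2=0$ vanishes on the sample. Take $1/20$-nets of the $L_2$ unit spheres. Together they have at most $e^{2H_\beta}41^{3H_\beta}\le e^{14H_\beta}$ points.

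For a net point $f$, the inequality $t-\min(t,L)\le t^2/(4L)$ and the bound $\mathbb Ef^4\le\nu^2$ give $\mathbb E\min(f^2,25\nu^2)\ge0.99$. Apply Lemma 1 to $f^2$ and to $-\min(f^2,25\nu^2)$, with $v=c=\nu^2$ and $x=16H_\beta$. If $n\ge C\nu^2H_\beta$, then with probability at least $1-e^{-H_\beta}$ all net points satisfy

$$\|f\|_n\le1.01,\qquad\big\|\min(|f|,5\nu)\big\|_n\ge0.99 .$$

On the whole of each unit sphere, it follows that $\|f\|_n\le1.01/0.95<1.07$. Truncation is a contraction, so on each sphere also

$$\|f\|_n\ge\big\|\min(|f|,5\nu)\big\|_n\ge0.99-1.07/20>0.93 .$$

Because $6\cdot0.93>5$ and $(0.93/1.07)^2>1/2$, condition (6) holds with $t=6\nu$. Thus $\nu_n\le6\nu$.

Applying the lower bound to each coordinate of $b(\cdot)$ gives $\|b\|_{L_2}\le\|b\|_U/0.93$ for $b\in\mathcal B-\mathcal B$. Now apply Theorem 2 conditionally on $U$. □

### S1.4 Proof of Theorem 3

Take $j=1$, and let $e_1,\dots,e_p$ be the standard basis. It suffices to construct laws with unit diagonal precision and $\Omega(u)\preceq2I$. Indeed, multiply $X_1$ by $\sigma$ and the other responses by $\sqrt{2/\kappa}$. This preserves (2) and the sparsities, and multiplies $\beta$ by $\sigma\sqrt{\kappa/2}$. The new precision matrix is at most $\kappa I$ because $\kappa\sigma^2\ge2$.

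It also suffices to prove the lower bound separately for each term of $R_n$.

We will use the following moment bound. Let $\xi$ have independent standard Gaussian or Rademacher coordinates. Attaching a random sign to $c_0$ and comparing even moments gives, for $k\ge2$,

$$\mathbb E(c_0+c^\top\xi)^{2k}\le(2k-1)!!\,(c_0^2+\|c\|_2^2)^k,\qquad (2k-1)!!\le\frac{k!}2\,4^{k-1}. \tag{S9}$$

**Step 1: the term $H_\beta/n$.** This is a Fano argument. Take independent Rademacher covariates and $\Gamma=0$. Assumption 3 holds by (S9), and $\|b\|_{L_2}=\|b\|_2$.

Form $k$ lists of $Q$ coordinates of $b$, such that no node appears in two lists. We use two choices.

- Take $k=s_\beta$ and $Q=\lfloor(p-1)/s_\beta\rfloor$, with all lists in block $0$.
- Take $k=s_g$ and $Q=\lfloor q/s_g\rfloor$. List $l$ pairs node $l+1$ with the $l$th of $k$ disjoint sets of $Q$ covariates.

The quantity $k\log(2Q)$ is of order $s_\beta\log(ep)$ in the first case, because $s_\beta\le\sqrt{p-1}$. It is of order $s_g\log(eq/s_g)$ in the second. In both cases it is at most $H_\beta$.

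Draw $b$ by choosing uniformly one coordinate and one sign in each list, with magnitude $\alpha/\sqrt k$, where $\alpha\le1/2$. Then $b\in\mathcal B$ and $\|b(u)\|_2=\alpha$ for every $u$. Extend $b(u)$ by a zero first coordinate and put

$$\Omega_b(u)=I-e_1b(u)^\top-b(u)e_1^\top .$$

This matrix has eigenvalues $1\pm\alpha$ and otherwise $1$, and its graph parameter is $b$. The Kullback–Leibler divergence of $n$ observations from the law with $b=0$ is

$$\frac n2\Big\{\frac{2\alpha^2}{1-\alpha^2}+\log(1-\alpha^2)\Big\}\le2n\alpha^2 .$$

Let $E$ be the event $\|\hat\beta-b\|_2<\alpha/4$. On $E$, the candidate nearest to $\hat\beta$ agrees with $b$ in more than $3k/4$ lists. If the data were drawn from the law with $b=0$, independently of $b$, the number of agreements would be $\operatorname{Bin}(k,1/(2Q))$.

The binary divergence satisfies $\operatorname{kl}(3/4,x)\ge c_1\log(1/x)$ for $0<x\le1/2$, with a universal $c_1\in(0,1]$. By the Chernoff bound, $E$ has probability at most $\min\{1/2,(2Q)^{-c_1k}\}$ under independence. If $E$ had probability at least $3/4$ under the true joint law, the data processing inequality would give

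$$2n\alpha^2\ge c_1^2k\log(2Q).$$

The choice $\alpha^2=c_1^2k\log(2Q)/(4n)\le1/4$ rules this out. Hence the squared error is at least $\alpha^2/16$ with probability at least $1/4$. These laws also satisfy (L1)–(L3) with universal constants.

**Step 2: the term $\nu^2H_\gamma^2/n^2$.** We hide a change in one edge behind a random sparse mean. The mixture method is that of Ren et al. (2015) and Cai and Guo (2017). We use two symmetric mixtures so that the diagonal of $\Omega(u)$ stays constant.

Put $\pi=4/\nu^2\le1/2$. Let $J\sim\operatorname{Bernoulli}(\pi)$ and $\xi_2,\dots,\xi_q\sim N(0,1)$ be independent, and set

$$u_1=J-\pi,\qquad u_h=J\xi_h\quad(h\ge2).$$

An affine function of $u$ has the form $f=(1-J)\alpha_0+J(\alpha_1+c^\top\xi)$. If $\mathbb Ef^2=1$, then (S9) gives $\mathbb Ef^{2k}\le(2k-1)!!\,\pi^{1-k}\le\frac{k!}2\nu^{2k-2}$. So Assumption 3 holds.

Choose $s_\gamma$ disjoint subsets of $\{2,\dots,q\}$, each of size $Q=\lfloor(q-1)/s_\gamma\rfloor\ge q/(4s_\gamma)$. Draw a unit vector $v$ by placing the value $s_\gamma^{-1/2}$ at one uniformly chosen index in each subset. For a small universal $c_2>0$, put

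$$r=\frac{c_2s_\gamma\log q}{n\pi},\qquad\delta=\frac r{2-r},\qquad e_\pm=\frac{e_1\pm e_2}{\sqrt2}.$$

Since $n\pi\ge4H_\gamma\ge s_\gamma\log q$, we have $r\le c_2$. Define $P_{\pm,v}$ by

$$\Omega_\pm(u)=I\pm\delta J(e_1e_2^\top+e_2e_1^\top),\qquad\mu_{\pm,v}(u)=\sqrt{\frac r{1-\delta}}\,(v^\top u)\,e_\pm .$$

Because $v^\top u=0$ when $J=0$, we have $\Omega_\pm\mu_{\pm,v}=(1+\delta)\mu_{\pm,v}$, which is linear in $u$. Thus (2) holds with $\|\gamma\|_0=s_\gamma$. The graph parameter $\beta_\pm$ has two nonzero entries, in blocks $0$ and $1$. Hence $\theta\in\mathcal T$, and

$$\|\beta_+-\beta_-\|_{L_2}^2=4\delta^2\pi\ge r^2\pi\gtrsim\nu^2H_\gamma^2/n^2. \tag{S10}$$

Let $P_0$ have the same covariate law. Under $P_0$, given $u$, let the responses be independent centered Gaussians. Their variances are $1$, except that $X_1$ and $X_2$ have variance $1/(1-\delta)$ when $J=1$. This reference law need not belong to $\mathcal M$.

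The laws $P_{\pm,v}$ and $P_0$ differ only on $\{J=1\}$, and there only through $Y=\sqrt{1-\delta}\,e_\pm^\top X$. Since $(1-\delta)/(1+\delta)=1-r$, the conditional law of $Y$ is $N(\sqrt r\,v^\top\xi,1-r)$ under $P_{\pm,v}$. It is $N(0,1)$ under $P_0$.

For the orthonormal Hermite polynomials $h_k$ and $|t|<1$, Mehler's formula states that

$$\mathcal K_t(x,x'):=\sum_{k\ge0}t^kh_k(x)h_k(x')=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{2txx'-t^2(x^2+x'^2)}{2(1-t^2)}\Big\}.$$

The likelihood ratio $L_v=dP_{\pm,v}/dP_0$ is therefore $1-J+J\mathcal K_{\sqrt r}(v^\top\xi,Y)$. Integrating out $Y$ gives

$$\mathbb E_0L_vL_{v'}=1-\pi+\pi\,\mathbb E\mathcal K_r(v^\top\xi,v'^\top\xi).$$

For Gaussian $\xi$, we have $\mathbb Eh_k(v^\top\xi)h_k(v'^\top\xi)=(v^\top v')^k$, so

$$\mathbb E\mathcal K_r(v^\top\xi,v'^\top\xi)=(1-r\,v^\top v')^{-1}\le1+2r\,v^\top v'. \tag{S11}$$

For independent draws $v,v'$, the overlap $N=s_\gamma v^\top v'$ is $\operatorname{Bin}(s_\gamma,1/Q)$. Let $\bar P_\pm$ be the average of $P_{\pm,v}^{\otimes n}$ over $v$. Using $s_\gamma/Q\le4q^{-1/3}$, we obtain

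$$1+\chi^2(\bar P_\pm,P_0^{\otimes n})\le\mathbb Eq^{2c_2N}\le\exp\{4q^{-1/3}(q^{2c_2}-1)\}. \tag{S12}$$

The right side tends to $1$ as $c_2\to0$, uniformly in $q\ge2$. Choose $c_2$ so that both divergences are at most $1/4$. Each mixture is then within total variation distance $1/4$ of $P_0^{\otimes n}$, so the two are within $1/2$ of each other.

Every test between $\bar P_+$ and $\bar P_-$ thus has average error probability at least $1/4$. Apply this to the test that selects the nearer of $\beta_+$ and $\beta_-$ to $\hat\beta$. With (S10) and Step 1, this proves part (a).

**Step 3: bounded covariates.** For part (b), repeat Step 2 with $\pi=1/2$ and Rademacher $\xi_h$. Only (S11) changes.

Write $x=v^\top\xi$ and $x'=v'^\top\xi$. The exponent $R$ in $\mathcal K_r(x,x')$ is a quadratic form with coefficients $O(r)$, and $R\le r(x^2+x'^2)$. With dots denoting derivatives in $\xi_h$, the fourth derivative of $e^R$ is $(\dot R^4+6\dot R^2\ddot R+3\ddot R^2)e^R$. Hence

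$$\big|\partial_{\xi_h}^4\mathcal K_r(x,x')\big|\le Cr^2s_\gamma^{-2}(1+x^2+x'^2)^2e^{r(x^2+x'^2)} .$$

Following Lindeberg's method, replace the at most $2s_\gamma$ relevant Rademacher variables by Gaussians, one at a time. The first three moments agree, so only the fourth-order Taylor remainders contribute. In the integral form of each remainder, $x$ and $x'$ are sub-Gaussian with variance proxy at most $1$. For small $c_2$, Hölder's inequality bounds each expected remainder by $Cr^2/s_\gamma^2$.

The upper bound in (S11) therefore gains an additive term $Cr^2/s_\gamma$. The bound (S12) gains a factor

$$\exp(Cn\pi r^2/s_\gamma)\le\exp(2Cc_2^2),$$

where we used $n\ge s_\gamma\log^2q$. After decreasing $c_2$, the conclusion of Step 2 is unchanged. It also holds for the Euclidean loss, because $\|b\|_2\ge\|b\|_{L_2}$ for these covariates.

It remains to check (L1)–(L3). The covariates are centered and bounded by $1$, with covariance $\operatorname{diag}(1/4,1/2,\dots,1/2)$. Each response has a uniformly sub-Gaussian conditional mean and a bounded conditional variance. This gives (L1) and (L3). For (L2), write

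$$\mathbb E\{c^\top u+b(u)^\top X_{-1}\}^2=\mathbb E\{c^\top u+b(u)^\top\mu_{-1}(u)\}^2+\mathbb E\,b(u)^\top\operatorname{Cov}(X_{-1}\mid u)\,b(u).$$

The last term is comparable to $\|b\|_2^2$, and $\mathbb E(c^\top u)^2$ is comparable to $\|c\|_2^2$. By Cauchy–Schwarz and (S9), $\mathbb E\{b(u)^\top\mu_{-1}(u)\}^2\le C\|b\|_2^2$. The triangle inequality in $L_2$ now shows that the whole expression is comparable to $\|c\|_2^2+\|b\|_2^2$, with universal constants. □
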